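# Sharp Curvature Bounds for the Laplace Method in Under-Determined Experimental Designs with Gaussian Priors and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long, Scavino, Tempone and Wang [2] extended the Laplace approximation of the expected information gain to models whose parameters are determined only up to a manifold. Their computable formula leaves an $O(1)$ error of unknown size. We show that the difference between the expected information gain $I$ and the Laplace log-determinant criterion $L$ is controlled by the curvature of the non-informative manifolds. For a Gaussian prior, additive Gaussian noise, and any forward map with $s$ outputs and two square-integrable derivatives, we prove
$$-\tfrac s2\log(1+\mathcal E/s)\le I-L\le\tfrac12\mathcal E ,$$
where $\mathcal E$ is the mean squared derivative of an explicit normal frame of these manifolds. The bounds hold at every noise level and for any number of parameters, without identifiability or rank assumptions. The upper bound is sharp for every value of $\mathcal E$, and the lower bound is sharp when $\mathcal E/s$ is an integer. For finitely many parameters we prove a second bound, logarithmic in the total curvature. For models definable in an o-minimal structure it is uniform in the noise and the design, even across changes of rank. We apply the results to two nonlinear PDE models. In two-electrode impedance tomography with nonnegatively correlated log-normal coefficients, the error is at most half the largest variance of the log-coefficients. For a Schrödinger equation on a torus of dimension at most three, with a positive source and a bi-Laplacian prior on the log-potential, the error is at most a constant per sensor, whatever the sensor positions and the noise.

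*Keywords:* Bayesian experimental design; Information gain; Laplace approximation; Non-identifiability; Optimal transport; Curvature.

*AMS subject classification:* 62K05, 62B10, 65N21, 49Q22

## 1. Introduction

A Bayesian experiment is commonly ranked by its expected information gain $I$, the mutual information between the parameters and the data [3]. Direct evaluation requires a nested integral whose integrand may involve a partial differential equation (PDE). In large problems, $I$ is therefore replaced by the prior average $L$ of a log-determinant, obtained by linearizing the model at each prior sample [1, 4]. For regular identifiable models this is justified as the number $M$ of observations grows [1, 5].

Long, Scavino, Tempone and Wang [2] treated under-determined models, whose posterior concentrates on a manifold of parameters that the data cannot separate. For a Jacobian of constant rank $r$, they expressed $I$ through the log-determinant and an integral of the prior over this manifold. To compute the integral they replaced the manifold by a tangent plane, which produces an error that does not decay with $M$. They found the error small in their examples, but did not bound its size. Designs of equal rank share the leading term $\frac r2\log M$, so the error has the same order as the differences on which the choice of a design rests.

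Known bounds at finite noise do not measure this error. Efroimovich's inequality [6] and its extensions [7] average the Fisher matrix before taking a logarithm. When the informed directions vary with the parameter, the average has rank above $r$, and the bound has the wrong coefficient of $\log M$. The certificates of [8, 9] concern the information retained when the data or parameters are reduced. Bates and Watts [10] introduced curvature as a diagnostic for linearization in identifiable regression, without an inequality for $I$. We know of no published two-sided bound on $I-L$ for general nonlinear models that is non-asymptotic and independent of the number of parameters.

Here we prove such a bound for Gaussian priors and noise, and for forward maps with two square-integrable derivatives. We regard the noise as a further unknown. The parameter–noise pairs that explain a data set then form a manifold at every noise level, and $I-L$ is bounded by the rate at which the normal frames of these manifolds turn. Like $L$, the bound is a single integral over the prior.

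The proof applies one entropy inequality twice, to the evidence and to the posterior. That inequality follows from the transport argument of Cordero-Erausquin [11], with a positive matrix field inserted as in Serre's work [12]. The upper bound was suggested by the logarithmic Sobolev inequality on submanifolds of Ecker [13] and Brendle [14]. Formally, Lemma 4 is Brendle's inequality on each level set, averaged over the data. We give a direct proof.

Section 2 contains the main results, Theorems 5 and 7, and their consequences for small noise. Section 3 treats a quantity of interest, and Section 4 explains how the bounds are evaluated. Section 5 proves sharpness and gives a priori bounds for the two PDE models.

### Nomenclature

| Symbol | Meaning |
|---|---|
| $d,\ s$ | the numbers of parameters and outputs; $n=d+s$ |
| $h(\cdot)$ | differential entropy; $h_m=\frac m2\log(2\pi e)$ |
| $\Vert\cdot\Vert$ | the Hilbert–Schmidt norm of a matrix or tensor |
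| $J_g,\ J$ | the Jacobians of $g$ and of $G=\sqrt M g$ |
| $U,\ V$ | normal and tangent frames of the non-informative manifolds |
| $\mathcal E,\ \mathcal E_0,\ \mathcal T$ | the curvature integrals of Definition 1 |
| $\delta$ | the Gaussian divergence |

## 2. Bounds on the expected information gain for an under-determined model

### 2.1. The model and the Laplace criterion

The data are
$$y_i=g(\theta,\xi)+\epsilon_i,\qquad i=1,\dots,M,$$
where the $\epsilon_i\sim\mathcal N(0,\Sigma_\epsilon)$ are independent of each other and of $\theta$, and $\Sigma_\epsilon$ is positive definite. We replace $g$ by $\Sigma_\epsilon^{-1/2}g$ and usually omit the design $\xi$. The parameter $\theta$ has $d\le\infty$ independent standard normal coordinates. A prior given as an image of this one, such as a log-normal prior, is handled by absorbing the change of variables into $g$.

The sample mean is sufficient, so the experiment is equivalent to observing
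$$Y=G(\theta)+z,\qquad G=\sqrt M\,g,\qquad z\sim\mathcal N(0,\mathrm{Id}_s).$$

We assume throughout that $g$ belongs to the Gaussian Sobolev space $W^{2,2}$. This is the completion of the smooth, compactly supported functions of finitely many coordinates under the norm $(\mathbb E|g|^2+\mathbb E\|\nabla g\|^2+\mathbb E\|\nabla^2g\|^2)^{1/2}$. For $d<\infty$ it contains every $C^2$ map of finite norm [15].

The expected information gain is
$$I=h(Y)-h_s,\qquad\text{and also}\qquad I=h_d-h(\theta\mid Y)\quad\text{if }d<\infty. \tag{1}$$
The Laplace criterion is
$$L=\tfrac12\,\mathbb E\log\det(\mathrm{Id}+JJ^T). \tag{2}$$

Suppose the rank is constant and the logarithms of the nonzero singular values are integrable. Then $L=-\frac12\mathbb E\log|\tilde\Sigma_{s|t}|+o(1)$ in the notation of [2]. The other terms in [2, Theorem 8] do not depend on $M$, and they cancel for a linear model with our prior.

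### 2.2. The non-informative manifolds and their frames

Put $x=(\theta,z)$ and $F(x)=G(\theta)+z$. The level set $\{F=y\}$ consists of the pairs that produce the data $y$. It is the counterpart, at finite $M$, of the non-informative manifold of [2]. The derivative $DF=(J\ \ \mathrm{Id})$ is onto, whatever the rank of $J$. Let
$$A=(\mathrm{Id}+JJ^T)^{-1/2},\quad B=(\mathrm{Id}+J^TJ)^{-1/2},\quad U=\begin{pmatrix}J^TA\\ A\end{pmatrix},\quad V=\begin{pmatrix}B\\-JB\end{pmatrix}.$$
The matrix $(U\ V)$ is orthogonal, and
$$DF\,U=A^{-1},\qquad DF\,V=0. \tag{3}$$
Thus $U$ is a normal frame, $V$ is a tangent frame, and $\Pi=UU^T$ projects onto the normal space. All of them are smooth functions of $J$.

**Definition 1.** With $\|\nabla U\|^2=\sum_j\|\partial_jU\|^2$, set
$$\mathcal E=\mathbb E\|\nabla U\|^2,\qquad \mathcal E_0=\mathbb E\sum_j\|A\,\partial_jJ\,B\|^2,\qquad \mathcal T=\mathbb E\|\nabla U\|.$$
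We call $\mathcal E$ the curvature energy and $\mathcal T$ the total curvature.

**Lemma 1.** *Let $\dot J$ be a variation of $J$, and let $\dot U,\dot\Pi$ be the resulting variations. Put $P=AJ\dot J^T$ and $\Omega=U^T\dot U$. Then*
$$\|\dot U\|^2=\|A\dot JB\|^2+\|\Omega\|^2,\qquad \Omega A^{-1}+A^{-1}\Omega=P-P^T, \tag{4}$$
$$\|\dot\Pi\|^2=2\|A\dot JB\|^2,\qquad \|\dot U\|^2\le2\|A\dot J\|^2. \tag{5}$$
*If $s=1$, then $\Omega=0$ and $\|\dot U\|\le\|A\dot J\|$. In all cases $\mathcal E_0\le\mathcal E<\infty$.*

**Proof.** Write $X=DF^T=UA^{-1}$. Since $V^TX=0$, we have $V^T\dot U=V^T\dot XA=B\dot J^TA$. This gives the first identity in (4). The matrix $\Omega$ is skew, and $P=U^T\dot X$ is the sum of $\Omega A^{-1}$ and the symmetric variation of $A^{-1}$. Subtracting the transpose gives the second identity.

Next, $\dot\Pi$ is the sum of $VV^T\dot UU^T$ and its transpose, which are orthogonal to each other. This proves the first part of (5).

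Choose a basis in which $A^{-1}=\operatorname{diag}(k_\alpha)$, and let $e=PA$. Then
$$\Omega_{\alpha\beta}=\frac{k_\beta e_{\alpha\beta}-k_\alpha e_{\beta\alpha}}{k_\alpha+k_\beta},\qquad\text{so}\qquad \Omega_{\alpha\beta}^2\le e_{\alpha\beta}^2+e_{\beta\alpha}^2.$$
Hence $\|\Omega\|^2\le2\|PA\|^2$. Resolving $\dot XA$ along $V$ and $U$ gives
$$\|A\dot J\|^2=\|A\dot JB\|^2+\|PA\|^2, \tag{6}$$
and the remaining claims follow. □

### 2.3. An entropy inequality with a random matrix

For a random vector $S$ in $\mathbb R^m$, define
$$\Psi_m(S)=\min\Big\{\frac m2\log\frac{\mathbb E|S|^2}{m},\ \ m\log\frac{\mathbb E|S|}{\sqrt m}+\frac12\log(5m)\Big\}.$$

We use the theorem of Brenier and McCann [16, 17]. Given probability densities $\rho,\nu$ on $\mathbb R^m$ with finite second moments, there is a convex function $\varphi$ whose gradient transports $\rho$ to $\nu$. Moreover, $\rho=\nu(\nabla\varphi)\det D^2\varphi$ holds $\rho$-almost everywhere, where $D^2\varphi$ is the absolutely continuous part of the Hessian.

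**Lemma 2.** *Let $Z\in\mathbb R^m$ have a positive density, finite second moment and finite entropy. Let $K$ be a random symmetric positive definite matrix with $K$ and $K^{-1}$ bounded, and let $\mathbb E|S|^2<\infty$. Suppose that*
$$\mathbb E\operatorname{tr}\big(Df(Z)K\big)=\mathbb E\langle f(Z),S\rangle\qquad\text{for all }f\in C_c^\infty(\mathbb R^m;\mathbb R^m). \tag{7}$$
*Then $h(Z)\ge h_m+\mathbb E\log\det K-\Psi_m(S)$.*

**Proof.** Let $\nu$ be either the standard Gaussian density or the uniform density on the unit ball. Let $\nabla\varphi$ transport the law of $Z$ to $\nu$. Since the density of $Z$ is positive, $\varphi$ is finite everywhere. Taking logarithms in the change of variables formula gives
$$h(\nu)=h(Z)+\mathbb E\log\det D^2\varphi(Z).$$

Apply (7) to $f=\chi_R\nabla\varphi_\varepsilon$. Here $\varphi_\varepsilon$ is a mollification of $\varphi$, and $0\le\chi_R\le1$ is a cutoff equal to one on the ball of radius $R$, with $|\nabla\chi_R|\le C/R$. We obtain
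$$\mathbb E\,\chi_R\operatorname{tr}(D^2\varphi_\varepsilon K)+\mathbb E\langle K\nabla\chi_R,\nabla\varphi_\varepsilon\rangle=\mathbb E\,\chi_R\langle\nabla\varphi_\varepsilon,S\rangle .$$
As $\varepsilon\to0$, the gradients converge almost everywhere and are locally bounded. The Hessians are positive semidefinite and converge almost everywhere to $D^2\varphi$. Fatou's lemma, followed by $R\to\infty$, yields
$$\mathbb E\operatorname{tr}(D^2\varphi(Z)K)\le\mathbb E\langle\nabla\varphi(Z),S\rangle.$$

The eigenvalues of $D^2\varphi\,K$ are nonnegative. The arithmetic–geometric mean inequality and Jensen's inequality therefore give
$$h(\nu)-h(Z)+\mathbb E\log\det K\le m\log\frac{\mathbb E\langle\nabla\varphi(Z),S\rangle}{m}.$$
For the Gaussian target, $h(\nu)=h_m$ and the numerator is at most $(m\,\mathbb E|S|^2)^{1/2}$. For the ball, the numerator is at most $\mathbb E|S|$, and Stirling's formula gives $h(\nu)\ge h_m-\frac m2\log m-\frac12\log(5m)$. These two cases give the two terms in $\Psi_m$. □

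### 2.4. The entropies of the evidence and of the posterior

Call $G$ *regular* if $d<\infty$ and $G$ is smooth, with bounded derivatives of every positive order. Let $W:\mathbb R^n\to\mathbb R^{n\times m}$ be smooth and bounded, with bounded derivatives. Define
$$(\delta W)_k=\sum_i(x_iW_{ik}-\partial_iW_{ik}),\qquad \mathcal Q(W)=\sum_{i,j,k}\partial_jW_{ik}\,\partial_iW_{jk}\le\|\nabla W\|^2.$$
For bounded $f$ with bounded derivative, Gaussian integration by parts gives the standard identities [15]
$$\mathbb E\operatorname{tr}(Df\,W)=\mathbb E\langle f,\delta W\rangle,\qquad \mathbb E|\delta W|^2=\mathbb E\|W\|^2+\mathbb E\mathcal Q(W). \tag{8}$$

**Lemma 3.** *If $G$ is regular, then $-\Psi_s(\delta U)\le I-L\le\Psi_d(\delta V)$.*

**Proof.** Apply the first identity in (8) to $f\circ F$ and $U$. By (3),
$$\mathbb E\operatorname{tr}(Df(Y)A^{-1})=\mathbb E\langle f(Y),\delta U\rangle.$$
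Lemma 2 applies with $Z=Y$, $K=A^{-1}$ and $S=\delta U$. Since $\mathbb E\log\det A^{-1}=L$, the lower bound follows from (1).

Now fix $y$. The posterior density is proportional to $\exp(-|\theta|^2/2-|y-G(\theta)|^2/2)$. Its logarithmic gradient is $-\theta+J^Tz$, where $z=y-G(\theta)$. Integration by parts shows that (7) holds under the posterior with $Z=\theta$, $K=B$ and
$$S=B(\theta-J^Tz)-\operatorname{div}B=\delta V.$$
Apply Lemma 2, average over $y$, and use the concavity of the logarithm in each term of $\Psi_d$. This gives
$$h(\theta\mid Y)\ge h_d+\mathbb E\log\det B-\Psi_d(\delta V).$$
Since $\mathbb E\log\det B=-L$, the upper bound follows from (1). □

The upper bound still depends on the tangent frame. We remove this dependence by applying it to a second experiment, in which $x$ is the parameter.

**Lemma 4.** *If $G$ is regular, then $I-L\le\frac12\mathbb E\mathcal Q(\Pi)\le\frac12\mathcal E_0$.*

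**Proof.** We have $\|V\|^2=d$. Also $\mathcal Q(V)=\mathcal Q(B)$, because $V$ does not depend on $z$. By Lemma 3, (8) and $\log(1+u)\le u$,
$$I-L\le\tfrac12\mathbb E\mathcal Q(B). \tag{9}$$

Apply (9) to the regular map $tF:\mathbb R^n\to\mathbb R^s$, observed with new independent standard Gaussian noise $z'$. For this experiment, as $t\to\infty$,
$$I_t=h(tY+z')-h_s\ge I+s\log t,\qquad L_t=L+s\log t+o(1).$$
Since $DF^TDF=UA^{-2}U^T$, its matrix $B$ is
$$B_t=\mathrm{Id}-\Pi+t^{-1}U\big((1+t^{-2})\mathrm{Id}+JJ^T\big)^{-1/2}U^T.$$
The last term and its first derivatives tend to zero uniformly. Hence $I-L\le\frac12\mathbb E\mathcal Q(\Pi)$.

The quantity $\mathcal Q(\Pi)$ does not depend on the orthonormal basis of $\mathbb R^n$. At a given point, choose a basis whose vectors are of two types, normal and tangent. Differentiating $\Pi^2=\Pi$ shows that $\partial_j\Pi_{ik}=0$ when $i$ and $k$ have the same type. A nonzero product $\partial_j\Pi_{ik}\,\partial_i\Pi_{jk}$ therefore requires $i$ and $j$ to have the same type. Consequently
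$$\mathcal Q(\Pi)\le\sum_k\ \sum_{i,j\text{ of the same type}}(\partial_j\Pi_{ik})^2=\tfrac12\|\nabla\Pi\|^2,$$
where the equality uses $\Pi_{ik}=\Pi_{ki}$. Now apply (5). □

### 2.5. The dimension-free bound

**Theorem 5.** *Let the prior and the noise be Gaussian as in Section 2.1, with $d\le\infty$, and let $g\in W^{2,2}$. For every $M$,*
$$-\frac s2\log\Big(1+\frac{\mathcal E}{s}\Big)\ \le\ I-L\ \le\ \frac{\mathcal E_0}{2}. \tag{10}$$
*In particular, $|I-L|\le\mathcal E/2$.*

**Proof.** For regular $G$, the upper bound is Lemma 4. The lower bound follows from Lemma 3, since $\mathbb E|\delta U|^2\le s+\mathcal E$ by (8). Appendix A shows that all terms of (10) are continuous in $W^{2,2}$, where regular maps of finitely many coordinates are dense. □

### 2.6. Uniformity in the amount of data

Multiplying a Jacobian by a large number does not turn its row space. For this reason $\mathcal E$ need not grow with $M$.

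**Theorem 6.** *Under the assumptions of Theorem 5, the following hold.*

*(a) Suppose that, almost surely, $\|\nabla^2(a\cdot g)\|\le\kappa(\theta)\,|\nabla(a\cdot g)|$ for all $a\in\mathbb R^s$. Then, for every $M$ and every noise covariance,*
$$-\tfrac s2\log(1+2\mathbb E\kappa^2)\le I-L\le\tfrac s2\,\mathbb E\kappa^2.$$

*(b) Let $d<\infty$ and $g\in C^2$. Let $\lambda(\theta)$ be the smallest nonzero singular value of $J_g$, with $\lambda=\infty$ where $J_g=0$. Then*
$$\sup_M|I-L|\le\tfrac52\,\mathbb E\big[\|\nabla^2g\|^2/\lambda^2\big].$$

*(c) Let $s+2\le d<\infty$ and $t>0$, and let $N$ be an $s\times d$ matrix of independent standard normal entries. For the model $g(\theta)+tN\theta$, with $N$ known,*
$$\mathbb E_N\sup_M|I-L|\le\frac{s\,\mathbb E\|\nabla^2g\|^2}{t^2(d-s-1)}.$$

**Proof.** (a) The hypothesis is unchanged by linear transformations of the output. At a given $\theta$, apply it to each row of $A(\theta)$. This gives
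$$\sum_j\|A\partial_jJ\|^2\le\kappa^2\|AJ\|^2\le s\kappa^2.$$
Now use (5), (6) and (10).

(b) Almost every $\theta$ is a density point of the set on which $J$ has the rank $r$ of $J(\theta)$. At such a point, each $\dot J=\partial_jJ$ is tangent to the manifold of matrices of rank $r$. In the singular bases of $J$, this means that $\dot J_{\alpha i}=0$ when both indices exceed $r$. Therefore $\|A\dot JB\|\le\|\dot J\|/(\sqrt M\lambda)$.

The rows of $P$ beyond the $r$-th vanish, and $\|P\|\le\|\dot J\|$. Hence (4) gives $\|\Omega\|\le2\|\dot J\|/(\sqrt M\lambda)$. It follows that $\|\nabla U\|^2\le5\|\nabla^2g\|^2/\lambda^2$.

(c) Let $\Gamma=(J_g+tN)(J_g+tN)^T$. By (5) and (10),
$$\sup_M|I-L|\le\mathbb E_\theta\big[\|\nabla^2g\|^2\operatorname{tr}\Gamma^{-1}\big].$$
Each diagonal entry of $\Gamma^{-1}$ is the inverse squared distance from one row of $J_g+tN$ to the span of the others. Given $\theta$ and the other rows, this distance is the norm of a shifted Gaussian vector with covariance $t^2\mathrm{Id}$ in dimension $d-s+1$. Its inverse second moment is largest for zero shift, where it equals $1/(t^2(d-s-1))$. □

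Part (c) is specific to under-determined problems. With two more parameters than outputs, almost every linear perturbation of a $W^{2,2}$ model has a Laplace error bounded in $M$.

The small-noise limit has a geometric form. Let $d<\infty$ and $g\in C^2$. Suppose that $\Gamma=J_gJ_g^T$ is almost surely invertible and that $\mathbb E\sum_j\|\Gamma^{-1/2}\partial_jJ_g\|^2<\infty$. At points of full rank, $U$ converges together with its derivative to the frame $U_0=J_g^T\Gamma^{-1/2}$, padded with zeros. By (5) and dominated convergence,
$$\lim_{M\to\infty}\mathcal E=\mathbb E\|\nabla U_0\|^2. \tag{11}$$
For $s=1$, separating tangent and normal derivatives gives
$$\|\nabla U_0\|^2=\|\mathrm{II}\|^2+\big|\nabla_T\log|\nabla g|\big|^2.$$
Here $\mathrm{II}$ is the second fundamental form of the level set of $g$, and $\nabla_T$ is the gradient along it. The two terms correspond to two simplifications in [2]: flattening the manifold, and treating the conditional covariance as constant along it.

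### 2.7. Changes of rank

At a fold, $U$ turns through a fixed angle within a layer of width $M^{-1/2}$. The energy $\mathcal E$ can then diverge while $\mathcal T$ stays bounded. The next theorem covers this case.

**Theorem 7.** *Under the assumptions of Theorem 5, let $d<\infty$. For every $M$,*
$$-s\log(1+\mathcal T)-\frac s2\log(5n)\ \le\ I-L\ \le\ d\log(1+3\mathcal T)+\frac s2+\frac12\log(5d).$$

**Proof.** By Appendix A we may take $G$ regular. Since $|\delta U|\le|x|+\sqrt d\,\|\nabla U\|$, we have $\mathbb E|\delta U|\le\sqrt n(1+\mathcal T)$.

Write $U_1=J^TA$ for the upper block of $U$. The singular value decomposition shows that
$$B=\mathrm{Id}-U_1(\mathrm{Id}+A)^{-1}U_1^T.$$
Each factor in the product has operator norm at most one, so $\|\partial_jB\|\le3\|\partial_jU\|$. Hence $\mathbb E|\delta V|\le\sqrt n(1+3\mathcal T)$.

Insert these estimates into the second term of $\Psi$ in Lemma 3. Finish with $\frac d2\log(n/d)\le\frac s2$ and $\frac12\log(5s)\le\frac s2\log(5s)$. □

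**Corollary 8.** *Let $d<\infty$, and let $g(\cdot,\xi)\in C^2\cap W^{2,2}$ for each $\xi$. If $(\theta,\xi)\mapsto g(\theta,\xi)$ is definable in an o-minimal expansion of the real field, then $\sup_{\xi,M}|I-L|<\infty$.*

**Proof.** In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded [18]. Each entry $u$ of $U$ is definable in $(\theta,\xi,M)$ and satisfies $|u|\le1$. On a coordinate line, the equation $u=c$ therefore has at most $b$ isolated solutions, with $b$ independent of the line and of $c,\xi,M$. The area formula gives $\int|\partial_ju|\,d\theta_j\le2b$. Thus $\mathcal T$ is uniformly bounded, and Theorem 7 applies. □

The real field with the exponential function is o-minimal [19]. The corollary therefore covers the finite element tomography model of [2] with a log-normal prior, on a fixed mesh and with any fixed number of electrodes.

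## 3. Bounds on the expected information gain for a quantity of interest

Let $Q=\tau(\theta)+\epsilon_Q$, where $\epsilon_Q\sim\mathcal N(0,\sigma_Q^2)$ is independent of $(\theta,z)$ and $\sigma_Q>0$. Let $I_Q$ be the mutual information between $Q$ and the data. Its approximation in [2] is a double-loop integral. Theorem 5 gives a single-loop approximation with an error bound.

**Theorem 9.** *Under the assumptions of Theorem 5, let $\tau\in W^{2,2}$. Let $\mathcal E'$ and $\mathcal E''$ be the curvature energies obtained by replacing $G$ with $\tau/\sigma_Q$ and with $(G,\tau/\sigma_Q)$. Then*
$$\Big|I_Q-\frac12\mathbb E\log\frac{\sigma_Q^2+|\nabla\tau|^2}{\sigma_Q^2+|B\nabla\tau|^2}\Big|\le\frac{\mathcal E+\mathcal E'+\mathcal E''}{2}.$$

**Proof.** Since $Q$ and $Y$ are independent given $\theta$,
$$I_Q=I(\theta;Y)+I(\theta;Q)-I(\theta;Y,Q).$$
Apply Theorem 5 to each term. By the determinant formula for a rank-one update, the three Laplace criteria combine into the displayed expectation. □

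## 4. Numerical integration of the bounds

The quantities $L$, $\mathcal E_0$ and $\mathcal E$ are integrals over the prior, and their estimation does not require the full Hessian. Draw $\theta$ and an independent standard Gaussian vector $\eta$, and put $\dot J=\sum_j\eta_j\partial_jJ$. Then
$$\mathcal E_0=\mathbb E\big[\|A\dot J\|^2-\|PA\|^2\big],\qquad \mathcal E=\mathcal E_0+\mathbb E\|\Omega\|^2,$$
where $\Omega$ solves the $s\times s$ equation in (4). Each sample needs one Jacobian and one directional derivative of it. The sampling or quadrature error must be added to the bounds.

The bounds also control the choice of a design. If $\hat\xi$ maximizes $L$, then for every competing design $\xi$,
$$I(\xi)-I(\hat\xi)\le\tfrac12\mathcal E_0(\xi)+\tfrac s2\log\big(1+\mathcal E(\hat\xi)/s\big). \tag{12}$$

## 5. Examples

### 5.1. Models that attain the bounds

**Theorem 10.**

*(a) For every $a>0$ there is a sequence of models with $\mathcal E\to a$ and $I-L\to a/2$.*

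*(b) For all integers $s,m\ge1$ there is a sequence of models with $s$ outputs such that $\mathcal E\to s(m-1)$ and $I-L\to-\frac s2\log m$.*

*(c) In Theorem 7, the coefficient $d$ of the upper logarithm cannot be reduced, even for $s=1$. The coefficient $s$ of the lower logarithm cannot be reduced when $s\le d$.*

**Proof.** The quantities $I$, $L$ and $\mathcal E$ add over independent copies of a model.

(a) Take $g=\theta_1e^{\varepsilon\theta_2}$. Then $\|\nabla^2g\|^2\le2\varepsilon^2|\nabla g|^2$, and $U_0$ makes the angle $\arctan(\varepsilon\theta_1)$ with the first axis. By (11), $\lim_M\mathcal E\le\varepsilon^2$. Also
$$L-\tfrac12\log M\to\mathbb E\log|\nabla g|\le\varepsilon^2/2.$$

Since $h(g\mid\theta_2)=h_1$,
$$I-\tfrac12\log M\ge h(g)-h_1=I(g;\theta_2)\ge-\tfrac12\log(1-\varrho^2),$$
where $\varrho$ is the correlation between $g^2$ and the Gaussian variable $\theta_2$. Direct calculation gives
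$$\varrho^2=\frac{4\varepsilon^2}{3e^{4\varepsilon^2}-1}=2\varepsilon^2+O(\varepsilon^4).$$
Thus $\liminf_M(I-L)\ge\varepsilon^2/2-O(\varepsilon^4)$. Together with (10), this shows that $\mathcal E\sim\varepsilon^2$ and $I-L\sim\varepsilon^2/2$ when $\varepsilon\to0$ and $M\to\infty$ fast enough. Take $\lfloor a/\varepsilon^2\rfloor$ copies.

(b) It suffices to treat $s=1$. Take $g=(d\,m!)^{-1/2}\sum_{j\le d}H_m(\theta_j)$, where $H_m$ is the monic Hermite polynomial. Its variance is one, so $I\le\frac12\log(1+M)$.

As $d\to\infty$, the law of large numbers gives $|\nabla g|^2\to m$ and $\|\nabla^2g\|^2\to m(m-1)$ in $L^1$. Hence $L\to\frac12\log(1+mM)$, and Lemma 1 gives
$$\limsup_d\mathcal E\le\frac{Mm(m-1)}{1+mM}\le m-1.$$
Now let $M\to\infty$. The upper limit of $I-L$ is at most $-\frac12\log m$, and (10) forces both claimed limits.

Part (c) is proved in Appendix B. □

### 5.2. Impedance tomography with two electrodes

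Consider the shunt model of [2, Section 5.2] on a bounded connected Lipschitz domain $D$. The conductivity is
$$\sigma=\sum_{i=1}^dN_i\,e^{\gamma_i},\qquad N_i\ge0,\qquad \sum_iN_i=1,\qquad \gamma=\gamma_0+C^{1/2}\theta.$$
Let $\mathcal V$ be the space of $H^1$ potentials that are constant on each of the two electrodes, with electrode values summing to zero. Any finite element subspace may be used instead.

Let $\ell(w)$ be the difference of the electrode values of $w\in\mathcal V$. For a unit current, the potential $u\in\mathcal V$ satisfies $\int_D\sigma\nabla u\cdot\nabla w=\ell(w)$ for all $w\in\mathcal V$. The voltages are $\pm R/2$, where $R=\ell(u)$. They are measured with independent Gaussian errors of equal variance. Their difference is sufficient, so we may take $s=1$ and $g$ proportional to $R$.

**Theorem 11.** *In this model, assume $0\le C_{ij}\le v$ for all $i,j$. For every position of the two electrodes, every mesh and every noise level,*
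$$-\tfrac12\log(1+v)\le I-L\le\tfrac v2,\qquad |I-L|\le vL.$$

**Proof.** Put $a_i(w,w')=e^{\gamma_i}\int_DN_i\nabla w\cdot\nabla w'$, $a=\sum_ia_i$ and $e_i=a_i(u,u)\ge0$. Differentiate with respect to $\gamma$ in a direction $b$. Then
$$a(\dot u,\cdot)=-\sum_ib_ia_i(u,\cdot),\qquad \dot R=-\sum_ib_ie_i,\qquad \ddot R=2a(\dot u,\dot u)-\sum_ib_i^2e_i.$$
The first equation and the Cauchy–Schwarz inequality give $a(\dot u,\dot u)\le\sum_ib_i^2e_i$. Therefore $|\ddot R|\le\sum_ib_i^2e_i$.

Let $H=\nabla_\theta^2R$ and $K=C^{1/2}\operatorname{diag}(e_i)C^{1/2}$. We have shown that $K-H$ and $K+H$ are positive semidefinite. The trace of their product is nonnegative, so
$$\|H\|^2\le\|K\|^2=\sum_{i,j}C_{ij}^2e_ie_j\le v\sum_{i,j}C_{ij}e_ie_j=v|\nabla_\theta R|^2.$$
The function $R$ and its first two derivatives are bounded by a multiple of $e^{\max_i|\gamma_i|}$, so $g\in W^{2,2}$. Lemma 1 now gives
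$$\mathcal E\le v\,\mathbb E\frac{|J|^2}{1+|J|^2}\le v\min(1,2L),$$
and Theorem 5 completes the proof. □

The log-normal prior of [2, Section 5.2.1] has $v=1$. For all 66 designs considered there, and for every $M$, we obtain $-0.35\le I-L\le0.5$.

### 5.3. A Schrödinger equation with arbitrary sensors

On the flat torus of dimension at most three, let
$$-\Delta u+e^\phi u=f,$$
where $f$ is continuous and strictly positive. Give $\phi$ the centered Gaussian prior with covariance $(1-\Delta)^{-2}$. Thus $\phi=\sum_j\theta_j\psi_j$, where $(\psi_j)$ is the trigonometric orthonormal basis of $H^2$ for the norm $\|(1-\Delta)\cdot\|_{L^2}$. The field $\phi$ is almost surely continuous.

A design consists of $s$ bounded linear functionals on $H^2$ applied to $u$. Point evaluations are allowed, and the points may be arbitrarily close together.

**Theorem 12.** *In this model there is a constant $c_0$, depending only on $f$ and the torus, such that*
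$$|I-L|\le c_0\,s$$
*for every $s$, every design, every positive definite Gaussian noise covariance and every $M$. Among any family of designs with $s$ sensors, a maximizer of $L$ loses at most $2c_0s$ in expected information gain.*

**Proof.** Write $q=e^\phi$. Let $\Lambda$ denote quantities of the form $c\,e^{c\|\phi\|_\infty}$, with $c$ depending only on $f$ and the torus. By Fernique's theorem, they have moments of all orders [15].

The energy estimate and the equation show that $(-\Delta+q)^{-1}:L^2\to H^2$ has norm at most $\Lambda$. The maximum principle gives $\min(f/q)\le u\le\max(f/q)$. Since $H^2$ is an algebra and embeds in $W^{1,4}$, both $u$ and $1/u$ have $H^2$ norm at most $\Lambda$.

The map $\phi\mapsto u$ is smooth from the continuous functions to $H^2$. Its derivatives in directions $b,b'$ satisfy
$$(-\Delta+q)u_b=-qbu,\qquad (-\Delta+q)u_{bb'}=-q(bb'u+bu_{b'}+b'u_b). \tag{13}$$
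These derivatives are bounded by $\Lambda$, so every $\ell(u)$ with $\ell\in H^{-2}$ belongs to the Gaussian space $W^{2,2}$ [15, Chapter 5]. Put $\mathcal Kb=u_b/u$. Then $\|\mathcal Kb\|_{H^2}\le\Lambda\|b\|_{L^2}$.

Fix $\ell\in H^{-2}$. Let $p\in L^2$ represent the functional $\ell\circ(-\Delta+q)^{-1}$, and put $w=qup$. By (13),
$$\ell(u_b)=-\int wb,\qquad \ell(u_{bb'})=-\int w\,(bb'+b\,\mathcal Kb'+b'\,\mathcal Kb). \tag{14}$$
In particular, $|\nabla_\theta\ell(u)|=\|w\|_{H^{-2}}$. We bound the Hilbert–Schmidt norms on $H^2\times H^2$ of the three bilinear forms in (14).

For the first, use Fourier series and write $\langle k\rangle=(1+|k|^2)^{1/2}$:
$$\sum_j\|w\psi_j\|_{H^{-2}}^2=c\sum_k|\hat w_k|^2\sum_l\langle l\rangle^{-4}\langle k+l\rangle^{-4}\le c'\|w\|_{H^{-2}}^2.$$
The inequality holds because one of $|l|$ and $|k+l|$ is at least $|k|/2$, and $\sum_l\langle l\rangle^{-4}<\infty$ in dimension at most three.

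For the second, multiplication by an $H^2$ function is bounded on $H^{-2}$ by duality. Hence
$$\sum_j\|w\,\mathcal K\psi_j\|_{H^{-2}}^2\le\Lambda\|w\|_{H^{-2}}^2\sum_j\|\psi_j\|_{L^2}^2,$$
and the last sum is finite. The third form is the transpose of the second.

We have proved $\|\nabla_\theta^2\ell(u)\|\le\Lambda|\nabla_\theta\ell(u)|$ for all $\ell$, with the same $\Lambda$. Every linear combination of the sensors is such a functional, so Theorem 6(a) applies with $\kappa=\Lambda$. The last assertion follows by applying the bound to both designs. □

## 6. Conclusion

For Gaussian priors and noise and $W^{2,2}$ forward maps, the error of the Laplace criterion is bounded by the curvature energy of the non-informative manifolds. The bound is non-asymptotic, has sharp constants, and does not involve the number of parameters. In finite dimension, the total curvature gives a logarithmic bound that also covers changes of rank. For the two PDE models above, the curvature can be estimated in advance, uniformly over the designs and the noise.

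These results bound the $O(1)$ error without removing it, and Theorem 10 shows that it can have either sign. For tomography with several current patterns, the bounds can be evaluated as in Section 4, but we have not proved an a priori estimate independent of the mesh.

## Appendix A. Continuity under approximation

Let $G,G'\in L^2$ and $0<\varepsilon<1$. Write $z=z_1+z_2$, with independent Gaussian terms of covariances $(1-\varepsilon)\mathrm{Id}$ and $\varepsilon\,\mathrm{Id}$. The observation $G+z$ is the sum of $G'+z_1$ and $G-G'+z_2$, which are independent given $\theta$. Its information about $\theta$ is therefore at most the sum of theirs.

For the first observation, use $h(G'+z_1)\le h(G'+z)$. For the second, use the Gaussian maximum entropy bound. We obtain
$$I(G)\le I(G')-\frac s2\log(1-\varepsilon)+\frac{\mathbb E|G-G'|^2}{2\varepsilon}.$$
By symmetry, $I$ is continuous in $L^2$.

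Now let $G_k\to G$ in $W^{2,2}$. The function $J\mapsto\log\det(\mathrm{Id}+JJ^T)$ is Lipschitz, so $L$ converges. Write $U=\mathcal U(J)$. By (5), the continuous derivative $D\mathcal U$ is bounded. In
$$\nabla U_k-\nabla U=D\mathcal U(J_k)[\nabla J_k-\nabla J]+\big(D\mathcal U(J_k)-D\mathcal U(J)\big)[\nabla J],$$
the first term tends to zero in $L^2$ by boundedness, and the second by dominated convergence. Hence $\mathcal E$ and $\mathcal T$ converge. The same argument applies to $A\,\partial_jJ\,B$, and so to $\mathcal E_0$.

## Appendix B. Proof of Theorem 10(c)

For the upper bound, let $s=1$, fix an integer $R$, and divide $[-R,R]^d$ into cubes of side $1/k$. On the $i$-th cube let $G=ti\chi_i$, and let $G=0$ outside the cubes. Here $\chi_i$ is a tensor product of $C^2$ piecewise polynomial cutoffs of fixed degree. It is supported in the cube and equals one outside a boundary layer of width $w$.

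Along each coordinate line, $J$ has $O(Rk)$ polynomial pieces of bounded degree. The counting argument of Corollary 8 gives $\mathcal T\le c(d,R)k$, uniformly in $t$ and $w$.

As $w\to0$ with $t,k$ fixed, $L=O(w\log(1/w))\to0$. By Appendix A, $I$ converges to the information gain of a step function. As $t\to\infty$, the latter converges to the Shannon entropy of the cube index, with the exterior counted as one further cell. Each cube has probability at most $k^{-d}$, so this entropy is at least
$$\mathbb P(\theta\in[-R,R]^d)\,d\log k.$$
Letting $k\to\infty$ and then $R\to\infty$ excludes every coefficient below $d$.

For the lower bound, take $G_\alpha=\sin(k\theta_\alpha)$ for $\alpha\le s\le d$. Each output has variance at most one, so $I\le\frac s2\log2$. On the other hand,
$$L\ge s\log k+s\,\mathbb E\log|\cos k\theta_1|\ge s\log k-cs.$$
Each column of $U$ turns through a bounded angle per period, so $\mathcal T\le csk$. This excludes every coefficient below $s$. □
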